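# An elementary proof of sure screening by censored cumulative residuals

Claude

*Autonomous unpublished manuscript*

**Abstract** Censored cumulative residual independent screening reduces the dimension of right-censored survival data without a regression model. Zhang, Yin, Liu and Wu derived its sure screening property from U-statistic expansions and a uniform exponential inequality for the Kaplan–Meier estimator. We give a short, self-contained proof that uses neither. One telescoping sum bounds the total error of the estimated censoring weights, and the only concentration tool is Hoeffding's bound for an average of independent bounded variables. The proof gives the original rate with explicit constants for every sample size. It also covers failure times that cannot exceed the end of the study, a case that the original theorem allows but its proof does not reach.

**Keywords** Cumulative residual · Hoeffding's inequality · Inverse probability weighting · Kaplan–Meier estimator · Sure screening property

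## 1 Introduction

When covariates far outnumber subjects, it is common to rank them by a marginal utility and discard those ranked low. Fan and Lv (2008) introduced this approach for linear models, along with the sure screening property: all active covariates are kept with probability tending to one. Zhu et al. (2011) and Li et al. (2012) developed model-free utilities.

For censored responses, Song et al. (2014) screened with an inverse-probability-weighted Kendall's τ. Zhang et al. (2018) introduced censored cumulative residual independent screening (CCRIS), and their main theorem is an exponential deviation bound for its utility. Their proof, the only one known to us, expands the utility into U-statistics of orders two and three and treats these by averaging over permutations. The estimated weights are then controlled by the Kaplan–Meier inequality of Bitouzé et al. (1999), which rests on empirical process theory. This step divides by the probability of surviving the study, although the theorem does not assume it to be positive. Goldberg (2019) obtained Hoeffding-type bounds for general weighted averages from the same inequality, under an explicit positivity assumption of this kind.

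We prove the theorem from two observations. First, the Kaplan–Meier weights need only be accurate on average over the sample. Each weight is a fraction of the mass not yet assigned, so errors are passed on without being amplified, and their total is bounded by a telescoping sum. Second, after the weights are replaced by their true values, the residual process at one data point is an ordinary average over the other subjects, plus one bounded term. Minkowski's inequality combines these bounds. No U-statistics, martingales or maximal inequalities are needed, nor any lower bound on the estimated censoring survival function.

Several ingredients are classical. The Kaplan–Meier identities that we rederive express the redistribution to the right of Efron (1967) and the weighted-average representation of Satten and Datta (2001); see Strawderman and Baer (2023) for tied data. The telescoping step is the usual perturbation argument for Markov chains, a discrete relative of the Duhamel equation (Gill and Johansen 1990). Expressing sub-Gaussian tails through moments is also standard (Boucheron et al. 2013). Our contribution is the resulting bound on the weights, Lemma 1, and the proof built on it.

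Section 2 recalls the procedure, Sect. 3 states the results, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Screening procedures

Let $T$ be a failure time, $\mathbf Z=(Z_1,\ldots,Z_{p_n})^{\mathrm T}$ a covariate vector, and $C$ a censoring time independent of $(T,\mathbf Z)$. From independent copies $(T_i,C_i,\mathbf Z_i)$, $i=1,\ldots,n$, we observe $X_i=\min(T_i,C_i)$, $\Delta_i=I(T_i\le C_i)$ and $\mathbf Z_i$. The active set $\mathcal A$ consists of those $k$ for which $P(T>t\mid\mathbf Z)$ depends on $Z_k$.

Write $H(t)=P(T>t)$, $G(t)=P(C>t)$ and $Y(t)=\sum_i I(X_i\ge t)$. Let $N_1(s)$ and $N_0(s)$ count the failures and the censorings observed at time $s$. The Kaplan–Meier estimators are

$$
\widehat H_n(t)=\prod_{s\le t:\,N_1(s)>0}\left\{1-\frac{N_1(s)}{Y(s)}\right\},\qquad
\widehat G_n(t)=\prod_{s\le t:\,N_0(s)>0}\left\{1-\frac{N_0(s)}{Y(s)-N_1(s)}\right\}.
$$

With the convention $0/0=1$ of Zhang et al. (2018), put

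$$
v_i(t)=\frac{\Delta_iI(X_i>t)}{G(X_i)},\qquad
\widehat v_i(t)=\frac{\Delta_iI(X_i>t)}{\widehat G_n(X_i)}.
$$

As usual, the denominators for an observed failure are understood as the left limits $G(X_i-)$ and $\widehat G_n(X_i-)$. Almost surely this changes nothing unless $T$ and $C$ have a common atom, a case discussed in Remark 1.

The cumulative residual and its estimator are

$$
d_k(t,z)=E\big[\{v_1(t)-H(t)\}I(Z_{1k}<z)\big],\qquad
\widehat d_k(t,z)=\frac1n\sum_{i=1}^n\{\widehat v_i(t)-\widehat H_n(t)\}I(Z_{ik}<z).
$$

The corresponding utilities are

$$
\|d_k\|_n^2=E\{d_k(X_1,Z_{1k})^2\},\qquad
\|\widehat d_k\|_n^2=\frac1n\sum_{j=1}^n\widehat d_k(X_j,Z_{jk})^2 .
$$

For constants $c>0$ and $0\le\alpha<1/2$, CCRIS selects $\widehat{\mathcal A}=\{k:\|\widehat d_k\|_n^2\ge cn^{-\alpha}\}$.

## 3 Theoretical properties

The two conditions are those of Zhang et al. (2018).

C1. For some $\delta>0$ and $\tau>0$, $\;P(C\ge\tau)=P(C=\tau)\ge\delta$.

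C2. Every $k\in\mathcal A$ satisfies $\|d_k\|_n^2\ge 2cn^{-\alpha}$.

The following is their Theorem 1, with its constants made explicit.

**Theorem 1** *Let $\eta=c^2\delta^4/15000$. If C1 holds, then for every $n\ge1$,*

$$
P\Big(\max_{1\le k\le p_n}\big|\|\widehat d_k\|_n^2-\|d_k\|_n^2\big|\ge cn^{-\alpha}\Big)\le 3p_n\exp(-\eta n^{1-2\alpha}).
$$

*If C2 also holds, then, with $a_n=|\mathcal A|$,*

$$
P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-3a_n\exp(-\eta n^{1-2\alpha}).
$$

The first bound places no restriction on the law of $(T,\mathbf Z)$. In particular it allows $H(\tau)=0$, which matters for ranking consistency.

**Theorem 2** *Suppose that C1 and C2 hold and that $H(\tau)P(C<\tau)=0$. Suppose also that the inactive covariates $\mathbf Z_{\mathcal A^c}$ are independent of the active covariates $\mathbf Z_{\mathcal A}$, and conditionally independent of $T$ given $\mathbf Z_{\mathcal A}$. Then $\|d_k\|_n^2=0$ exactly when $k\notin\mathcal A$, and*

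$$
P\Big(\max_{k\notin\mathcal A}\|\widehat d_k\|_n^2<\min_{k\in\mathcal A}\|\widehat d_k\|_n^2\Big)\ge1-3p_n\exp(-\eta n^{1-2\alpha}).
$$

Theorem 2 of Zhang et al. (2018) omits the requirement $H(\tau)P(C<\tau)=0$. Formula (A.9) shows that without it every nondegenerate inactive covariate has positive utility.

*Remark 1* When $T$ and $C$ have a common atom, Theorem 1 can be false if left limits are not taken. Let $T$ be uniform on $\{1,2\}$, $C$ uniform on $\{2,3\}$, and $Z_1$ continuous and independent of both. No subject is censored, so $\|\widehat d_1\|_n^2\to0$ in probability, whereas dividing by $G(2)=1/2$ gives $\|d_1\|_n^2=1/24$. However, when $H(\tau)>0$, as the original proof requires, the convention is immaterial. Provided that $d_k$ is finite, both bounds then hold without left limits as well, with other constants. We verify this at the end of the Appendix.

## 4 Conclusion

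The sure screening property of CCRIS follows from a deterministic recursion for the Kaplan–Meier weights and Hoeffding's bound. The estimate for the weights involves neither the covariates nor the form of the utility. It therefore bounds the cost of estimating the censoring distribution in all weighted averages of bounded functions at once, with a constant that depends only on $\delta$ and the bound on the functions.

## Appendix: Theoretic Proofs

Fix a real $q\ge1$, and write $\|\xi\|_{L_q}=(E|\xi|^q)^{1/q}$ and $\rho=\sqrt{q/n}$. If $\xi$ is the centered average of $m$ independent variables, each confined to an interval of length $b$, then

$$
\|\xi\|_{L_q}\le b\sqrt{q/m}. \tag{A.1}
$$

This is the moment form of the bound $Ee^{\lambda\xi}\le e^{\lambda^2b^2/(8m)}$, $\lambda\in\mathbb R$, of Hoeffding (1963). To obtain it, take expectations in $|\xi|^q\le\{q/(e\lambda)\}^q(e^{\lambda\xi}+e^{-\lambda\xi})$ with $\lambda=2\sqrt{qm}/b$.

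Assume C1, so that $C_i\le\tau$. Let $S_i=\min(T_i,\tau)$ and $D_i=I(C_i\ge S_i)$. Thus $D_i=1$ exactly when $\Delta_i=1$ or $X_i=\tau$, and then $X_i=S_i$. Define the weights

$$
w_i=1/G(S_i-),\qquad \widehat w_i=1/\widehat G_n(S_i-)\qquad\text{if }D_i=1,
$$

and $w_i=\widehat w_i=0$ otherwise. Then $0\le w_i\le1/\delta$ and $E(w_i\mid T_i)=1$.

The two Kaplan–Meier factors at an observed time $s$ multiply to $Y(s+)/Y(s)$, so $n\widehat H_n(t-)\widehat G_n(t-)=Y(t)$. Hence each $\widehat w_i$ is finite, and $\widehat H_n$ drops by $N_1(s)/\{n\widehat G_n(s-)\}$ at an observed failure time $s$. Summing the drops gives

$$
1-\widehat H_n(t)=\frac1n\sum_{l}\widehat w_lI(T_l\le t),\qquad t\le\tau. \tag{A.2}
$$

Taking left limits, we see that the mass not assigned before $t$ is shared equally by the subjects at risk:

$$
n-\sum_{l}\widehat w_lI(S_l<t)=Y(t)/\widehat G_n(t-)\qquad\text{if }Y(t)>0. \tag{A.3}
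$$

Let $R=n-\sum_l\widehat w_l$ be the mass never assigned. Let $M$ count the subjects with $D_l=0$ whose time $X_l$ equals $X_{\max}=\max_iX_i$. At $t=X_{\max}$, (A.3) gives $R=M/\widehat G_n(t-)\ge M$.

**Lemma 1** *Under C1, the error $L=n^{-1}\big(\sum_i|\widehat w_i-w_i|+R\big)$ satisfies $\|L\|_{L_q}\le9\delta^{-2}\rho$.*

*Proof* It suffices to prove the bound conditionally on $T_1,\ldots,T_n$. Relabel the subjects so that $S_1\le\cdots\le S_n$, breaking ties by the original index. The $C_i$ remain independent with survival function $G$. Put

$$
Y_i=\sum_{l\ge i}I(C_l\ge S_i),\qquad h_i=\frac{D_i}{\max(Y_i,1)},\qquad
W_i=\sum_{l\ge i}w_l,\qquad \widehat W_i=n-\sum_{l<i}\widehat w_l .
$$

We claim that $\widehat w_i=h_i\widehat W_i$. Both sides vanish if $D_i=0$. If $D_i=1$, take $t=S_i$ in (A.3), whose right side becomes $Y(t)\widehat w_i$. Of the subjects at risk, $Y_i$ have index at least $i$. The others are the $l<i$ with $S_l=t$ and $D_l=1$, each of weight $\widehat w_i$. Subtracting their weights from both sides gives $\widehat W_i=Y_i\widehat w_i$, as claimed.

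Set $U_i=\widehat W_i-W_i$ and $r_i=h_iW_i-w_i$. Then

$$
\widehat w_i-w_i=h_iU_i+r_i,\qquad U_{i+1}=(1-h_i)U_i-r_i .
$$

Since $0\le h_i\le1$, it follows that $|\widehat w_i-w_i|+|U_{i+1}|\le|U_i|+2|r_i|$. Summing over $i$, with $U_1=n-W_1$ and $U_{n+1}=R$, we obtain

$$
nL\le|n-W_1|+2\sum_{i=1}^n|r_i|. \tag{A.4}
$$

Fix $i$, and let $m=n-i+1$ and $g=G(S_i-)\ge\delta$. If $D_i=0$, then $r_i=0$. Otherwise

$$
g\,r_i=\frac{gW_i}{Y_i}-1=\frac{W_i}{Y_i}\Big(g-\frac{Y_i}{m}\Big)+\Big(\frac{W_i}{m}-1\Big).
$$

Here $W_i\le Y_i/\delta$, because every $l\ge i$ with $w_l>0$ is counted in $Y_i$. In both cases,

$$
|r_i|\le\delta^{-2}|Y_i/m-g|+\delta^{-1}|W_i/m-1|.
$$

The two deviations on the right are centered averages of $m$ independent variables, with values in $[0,1]$ and $[0,1/\delta]$ respectively. Thus $\|r_i\|_{L_q}\le2\delta^{-2}\sqrt{q/m}$ by (A.1). As $\sum_{m\le n}m^{-1/2}\le2\sqrt n$, Minkowski's inequality in (A.4) yields $\|L\|_{L_q}\le\delta^{-1}\rho+8\delta^{-2}\rho\le9\delta^{-2}\rho$. □

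*Proof of Theorem 1* If $\Delta_i=1$, then $v_i(t)=w_iI(X_i>t)$ and $\widehat v_i(t)=\widehat w_iI(X_i>t)$. If $\Delta_i=0$, the convention $0/0=1$ gives $v_i(t)=I(X_i=\tau)$ and $\widehat v_i(t)=I(X_i=X_{\max})$, and these differ only for the $M$ subjects counted above. Since $M\le R$ and nonzero weights are at least one,

$$
0\le v_i(t)\le w_i,\qquad \sum_i\widehat v_i(t)\le n,\qquad \sum_i|\widehat v_i(t)-v_i(t)|\le nL. \tag{A.5}
$$

In particular, $d_k$ and $\widehat d_k$ are each a difference of two numbers in $[0,1]$, so they lie in $[-1,1]$.

Fix $k$ and consider the centered averages

$$
A(t,z)=\frac1n\sum_i\{v_i(t)-H(t)\}I(Z_{ik}<z)-d_k(t,z),\qquad
B(t)=\frac1n\sum_iw_iI(T_i\le t)-\{1-H(t)\}.
$$

For $t\le\tau$, (A.2) gives $|\widehat H_n(t)-H(t)|\le L+|B(t)|$. Together with (A.5), this gives

$$
|\widehat d_k(t,z)-d_k(t,z)|\le2L+|A(t,z)|+|B(t)|. \tag{A.6}
$$

The summands of $A$ and $B$ range over intervals of length $1/\delta$. Take $(t,z)=(X_j,Z_{jk})$ and condition on subject $j$. The $j$th centered summand is at most $1/\delta$ in absolute value, and (A.1) applies to the other $n-1$. Therefore

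$$
\|A(X_j,Z_{jk})\|_{L_q},\ \|B(X_j)\|_{L_q}\le\frac{1+\sqrt{q(n-1)}}{n\delta}\le\frac{2\rho}{\delta}. \tag{A.7}
$$

By Lemma 1, (A.6) and (A.7), each $(\widehat d_k-d_k)(X_j,Z_{jk})$ has $L_q$ norm at most $22\delta^{-2}\rho$. Since $|x^2-y^2|\le2|x-y|$ on $[-1,1]$,

$$
\big|\|\widehat d_k\|_n^2-\|d_k\|_n^2\big|
\le\frac2n\sum_j\big|(\widehat d_k-d_k)(X_j,Z_{jk})\big|
+\Big|\frac1n\sum_jd_k(X_j,Z_{jk})^2-\|d_k\|_n^2\Big|. \tag{A.8}
$$

By Minkowski's inequality and (A.1), the right side has $L_q$ norm at most $44\delta^{-2}\rho+\rho\le45\delta^{-2}\rho$.

Given $\epsilon>0$, choose $q=\delta^4n\epsilon^2/(45e)^2$, so that $45\delta^{-2}\rho=\epsilon/e$. If $q\ge1$, Markov's inequality bounds the probability of a deviation of at least $\epsilon$ by $e^{-q}$. If $q<1$, the bound $e^{1-q}$ is trivial. As $(45e)^2<15000$,

$$
P\Big(\big|\|\widehat d_k\|_n^2-\|d_k\|_n^2\big|\ge\epsilon\Big)\le3\exp(-\delta^4n\epsilon^2/15000).
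$$

Take $\epsilon=cn^{-\alpha}$. A union bound over all $k$ proves the first assertion. Under C2, an active covariate can be missed only if its utility deviates by more than $cn^{-\alpha}$, so a union bound over $\mathcal A$ proves the second. □

*Proof of Theorem 2* The deduction follows Zhang et al. (2018). For $k\notin\mathcal A$, the assumptions make $Z_k$ independent of $(T,C)$. For $t\le\tau$ we have $Ev_1(t)=P(t<T\le\tau)+H(\tau)P(C=\tau)$, and hence

$$
d_k(t,z)=-H(\tau)P(C<\tau)P(Z_k<z). \tag{A.9}
$$

The inactive utilities therefore vanish, while the active ones are at least $2cn^{-\alpha}$. If all estimation errors are smaller than $cn^{-\alpha}$, this threshold separates the two groups of estimates. Theorem 1 completes the proof. □

*Proof of the last claim in Remark 1* Suppose that $H(\tau)>0$ and that $v_i$ and $\widehat v_i$ are defined without left limits. Finiteness of $d_k$ requires $P(T=\tau)=0$, so all observed failures precede $\tau$ and $0\le v_i\le1/\delta$. Let $\pi=P(X_1=\tau)>0$. By Hoeffding's bound, the event $\mathcal E=\{Y(\tau)\ge n\pi/2\}$ fails with probability at most $e^{-n\pi^2/2}$.

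On $\mathcal E$, for $t<\tau$, we have $\widehat G_n(t)\widehat H_n(t)=Y(t+)/n\ge\pi/2$ and $G(t)H(t)\ge\pi$. Hence

$$
\Big|\frac1{\widehat G_n(t)}-\frac1{G(t)}\Big|
\le\frac2{\pi^2}\Big\{|\widehat H_n(t)-H(t)|+\Big|\frac{Y(t+)}n-G(t)H(t)\Big|\Big\}.
$$

Let $L'$ be the average of the right side over $t=X_1,\ldots,X_n$. The bound $|\widehat H_n-H|\le L+|B|$, Lemma 1 and the argument for (A.7) give $\|L'\|_{L_q}\le26\pi^{-2}\delta^{-2}\rho$.

On $\mathcal E$ we have $X_{\max}=\tau$, so $\widehat v_i=v_i$ for censored subjects. Thus (A.6) holds there with $L+L'$ in place of $2L$. Also $|d_k|,|\widehat d_k|\le2/\pi$ on $\mathcal E$, so (A.8) holds with $4/(n\pi)$ in place of $2/n$. The deviation of the utility, multiplied by $I(\mathcal E)$, therefore has $L_q$ norm at most $K\rho$, where $K$ depends only on $\delta$ and $\pi$. Markov's inequality and the union bounds apply as before, and $P(\mathcal E^c)$ is absorbed into the constants. □
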